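\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\intercal}
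\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\bar}{\overline}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title[Decoupling and TAP equations for dependent priors]{Decoupling and TAP equations in optimal Bayesian inference with dependent priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal Bayesian inference of finite-rank tensor products when the entries of the signal are dependent. The limit free energy solves a Hamilton--Jacobi equation, whose characteristics join the tensor model to a Gaussian denoising problem. We show that they carry the posterior as well. At every interior differentiable point, the two models can be coupled, with the same signal, so that their posteriors have asymptotically the same finite-dimensional marginals. We identify the observation in the denoising problem with the TAP field of the tensor model, which proves the TAP equations for the Bayes estimator. At every point, including zero external field and phase transitions, the two models have the same minimal mean-square error for every function of the signal, under vanishing side information. We assume only that the signal is bounded and that the free energy of denoising has a deterministic limit.
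\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The cavity method makes two predictions about the posterior in optimal Bayesian inference of a low-rank tensor. The first is the decoupling principle: as far as marginals are concerned, observing the tensor amounts to observing the signal itself in Gaussian noise, at an effective signal-to-noise ratio. The second is that this effective observation can be computed from the data and the posterior mean, which gives the Thouless--Anderson--Palmer (TAP) equations. Both predictions are derived by removing one row of the signal, and the derivation uses the independence of the rows.

The Hamilton--Jacobi approach needs no such independence. Chen, Mourrat, and Xia~\cite{CMX} expressed the limit free energy of the tensor model in terms of that of the linear channel. Chen and Issa~\cite{CI} showed that the overlap concentrates at the interior points where this limit is differentiable, and used characteristics to obtain differentiability for a short time. These results determine finitely many numbers attached to the posterior. They leave open what its marginals are, which equation its mean solves, and how well a nonlinear function of the signal can be estimated.

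In this paper, we answer these questions. The backward characteristic from a point $(t,h)$ ends at a point $(0,r)$, where only the linear channel is present. We turn this line into an operation on the data, which converts the tensor observation, piece by piece, into a linear observation with parameter $r$. The operation typically discards an extensive amount of information, and yet it preserves the marginals of the posterior. The result holds for every rank, order, interaction, and signal-to-noise ratio, including the regimes where message passing is suboptimal. The prior can be, for instance, any bounded stationary ergodic process.

\subsection{Setting and the main result}

We follow the notation of~\cite{CI}. Let $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$. The entry-wise inner product of matrices is $a\cdot b$, and $|a|$ is the associated norm. The sets of symmetric, positive semi-definite, and positive definite $D\times D$ matrices are $S^D$, $S^D_+$, and $S^D_{++}$. We write $a\leq b$ if $b-a\in S^D_+$. A random matrix is called standard Gaussian if its entries are i.i.d.\ standard Gaussian. Mutual information is denoted by $I$.

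Fix $D,L,\sfp\in\N$ and $A\in\R^{D^\sfp\times L}$. The signal $X\in\R^{N\times D}$ has law $P_N$ and rows $X_1,\dots,X_N$. Using Kronecker powers, we set
\begin{align*}
\tau(\bx)=N^{-\frac{\sfp-1}{2}}\bx^{\otimes\sfp}A\quad\text{for }\bx\in\R^{N\times D},\qquad \sH(q)=(AA^\T)\cdot q^{\otimes\sfp}\quad\text{for }q\in\R^{D\times D}.
\end{align*}
The observations with parameter $(t,h)\in\R_+\times S^D_+$ are
\begin{align*}
Y=\sqrt{2t}\,\tau(X)+W,\qquad \bar Y=X\sqrt{2h}+Z,
\end{align*}
where $X,W,Z$ are independent and $W,Z$ are standard Gaussian. The Hamiltonian and the free energy are
\begin{gather*}
H_N(t,h,\bx)=\sqrt{2t}\,\tau(\bx)\cdot Y-t|\tau(\bx)|^2+\bx\cdot(\bar Y\sqrt{2h})-h\cdot(\bx^\T\bx),\\
F_N(t,h)=\frac1N\log\int e^{H_N(t,h,\bx)}\,\dd P_N(\bx),\qquad \bar F_N=\E F_N.
\end{gather*}
The corresponding Gibbs measure $\la\cdot\ra$ is the law of $X$ given $(Y,\bar Y)$. We make two assumptions.
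\begin{enumerate}
\item[(H1)] The entries of $X$ belong to $[-1,1]$.
\item[(HL)] For every $h\in S^D_+$, $F_N(0,h)$ converges in probability to a constant $\psi(h)$.
\end{enumerate}
Let $\psi^*(q)=\sup_{h\in S^D_+}\{q\cdot h-\psi(h)\}$. As we check in Proposition~\ref{p.char}, $F_N$ then converges to the function given by the Hopf formula
\begin{align}\label{e.hopf}
f(t,h)=\sup_{q\in S^D_+}\{q\cdot h-\psi^*(q)+t\sH(q)\},
\end{align}
and the supremum has a largest maximizer $q=q(t,h)$. If $h\in S^D_{++}$ and $f(t,\cdot)$ is differentiable at $h$, then $q=\nabla_hf(t,h)$. For each $t$, this is the case for almost every $h$, by convexity. The backward characteristic of $\partial_tf=\sH(\nabla_hf)$ ends at
\begin{align}\label{e.r}
r=h+t\nabla\sH(q).
\end{align}

Next, we introduce the objects in the TAP equations. Let $J_\bx$ be the differential of $\tau$ at $\bx$ and $J_\bx^*$ its adjoint. Thus $J_\bx^*Y\in\R^{N\times D}$ is the gradient of $\bx\mapsto\tau(\bx)\cdot Y$. Let $\nabla^2\sH(q)[a]$ be the derivative of $\nabla\sH$ at $q$ in the direction $a\in\R^{D\times D}$. With $m=\la\bx\ra$ and $\rho=N^{-1}\la\bx^\T\bx\ra$, the \emph{TAP field} is
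\begin{align}\label{e.y}
y=\bar Y\sqrt{2h}+\sqrt{2t}\,J_m^*Y-2t\,m\,\nabla^2\sH(q)[\rho-q].
\end{align}
The last term is the Onsager correction. The Bayes denoiser of the prior is
\begin{align*}
\eta_r(z)=\frac{\int\bx\, e^{z\cdot\bx-r\cdot\bx^\T\bx}\,\dd P_N(\bx)}{\int e^{z\cdot\bx-r\cdot\bx^\T\bx}\,\dd P_N(\bx)},\qquad z\in\R^{N\times D}.
\end{align*}
In general, it does not act row by row.

Lastly, a \emph{feature} is a sequence of measurable functions $\Phi=\Phi_N(X)$, with values in Euclidean spaces of arbitrary dimensions, such that $|\Phi|^2\leq N$. For $\lambda\geq0$, let $U_\lambda=\sqrt{2\lambda}\,\Phi+Z'$, where $Z'$ is standard Gaussian and independent of everything else. We set
\begin{gather*}
\mmse(\Phi\mid\cF)=N^{-1}\E\big|\Phi-\E[\Phi\mid\cF]\big|^2,\\
\mmse^+(\Phi;t,h)=\lim_{\lambda\downarrow0}\limsup_{N\to\infty}\mmse(\Phi\mid Y,\bar Y,U_\lambda).
\end{gather*}

\begin{theorem}\label{t}
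Assume {\rm(H1)} and {\rm(HL)}. Let $t\in\R_{++}$, let $h\in S^D_{++}$ be a differentiable point of $f(t,\cdot)$, and let $r$ be given by~\eqref{e.r}. On an extension of the probability space, there is a standard Gaussian matrix $\tilde Z$, independent of $X$, such that
\begin{align*}
\tilde Y=X\sqrt{2r}+\tilde Z
\end{align*}
has the following properties.
\begin{enumerate}
\item\label{i.1} It adds a negligible amount of information: $I(X;\tilde Y\mid Y,\bar Y)=o(N)$.
\item\label{i.2} It gives the same posterior marginals. Fix $d,K\in\N$, and let $\pi_N$ be probability measures on $\{1,\dots,N\}^d$ whose one-dimensional marginals are bounded by $K/N$. Write $X_\bi=(X_{i_1},\dots,X_{i_d})$ and let $\mathcal W_1$ be the Wasserstein distance. Then
\begin{align*}
\lim_{N\to\infty}\sum_\bi\pi_N(\bi)\,\E\,\mathcal W_1\big(\Law(X_\bi\mid Y,\bar Y),\,\Law(X_\bi\mid\tilde Y)\big)=0.
\end{align*}
\item\label{i.3} It is given by the TAP field, and the TAP equations hold: in probability,
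\begin{align*}
N^{-\frac12}\big|y-\tilde Y\sqrt{2r}\big|\to0,\qquad N^{-\frac12}\big|m-\eta_r(\tilde Y\sqrt{2r})\big|\to0.
\end{align*}
\end{enumerate}
Moreover, at every $(t,h)\in\R_+\times S^D_+$, differentiable or not, every feature $\Phi$ satisfies
\begin{align}\label{e.features}
\mmse^+(\Phi;t,h)=\mmse^+(\Phi;0,r).
\end{align}
\end{theorem}

\begin{proof}
The construction and Part~\eqref{i.1} are in Proposition~\ref{p.coupling}. Parts~\eqref{i.2} and~\eqref{i.3} are Propositions~\ref{p.marginals} and~\ref{p.TAP}, and~\eqref{e.features} is Proposition~\ref{p.features}.
\end{proof}

Part~\eqref{i.2} covers independent uniform indices, and also windows of consecutive indices, on which the posterior can be far from a product measure. For i.i.d.\ rows, it is the usual decoupling principle. In~\eqref{e.features}, the feature needs no locality or regularity, and $r$ does not depend on it. For example, let $\phi(X)$ be any label with finitely many values, and let $\Phi$ be $\sqrt N$ times the basis vector indexed by $\phi(X)$. Then the error is the probability that a posterior sample has the wrong label.

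\begin{remark}[On the assumption (HL)]\label{r.HL}
In~\cite{CMX,CI}, it is assumed that $\psi$ is $C^1$ and that $F_N$ concentrates at all times, which is stronger than (HL). If $(X_i)_{i\in\N}$ is stationary and ergodic, then so are the rows of $\bar Y$, and (HL) is the Shannon--McMillan--Breiman theorem for densities~\cite{Barron}. If $X$ is the image of a standard Gaussian vector under a map with Lipschitz constant $o(\sqrt N)$, such as a generative network with fixed weights, then (HL) holds along subsequences by Gaussian concentration. The role of (HL) is to exclude mixtures of macroscopically different priors, for which $r$ would be random. \qed
\end{remark}

\begin{remark}[Closed form of the TAP equations]
If $\eta_r$ is Lipschitz uniformly in $N$, as for independent rows, then Part~\eqref{i.3} gives $|m-\eta_r(y)|=o(\sqrt N)$ in probability. In general, $\eta_r$ is the gradient of a convex function, so the proximal map $T_r=\eta_r\circ(\Id+\eta_r)^{-1}$ is well defined and $1$-Lipschitz. The equation $m=\eta_r(y)$ is equivalent to $m=T_r(m+y)$, and Part~\eqref{i.3} always gives
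\begin{align*}
N^{-\frac12}|m-T_r(m+y)|\to0\quad\text{in probability}.
\end{align*}
This statement does not refer to the coupling. \qed
\end{remark}

\begin{remark}[Zero external field]
Let $t>0$ and let $h\in S^D_+$ be arbitrary. By Lemmas~\ref{l.subgrad} and~\ref{l.attainable}, $\nabla_hf(t,h')\to q(t,h)$ as $h'\to h$ through differentiable points in $h+S^D_{++}$. A diagonal argument gives $(h_N,q_N,r_N)\to(h,q,r)$ for which Parts~\eqref{i.1}--\eqref{i.3} hold. For $h=0$, the term $\bar Y\sqrt{2h_N}$ in~\eqref{e.y} is negligible. Averaging over $\bar Y$, we see that, for every $t$, the law of $X$ given $Y$ alone is a mixture of states whose means asymptotically solve the TAP equations with no external field. We do not claim Parts~\eqref{i.1}--\eqref{i.3} at boundary or non-differentiable points without such a perturbation. \qed
\end{remark}

\begin{remark}[The discarded information]
We have $N^{-1}I(X;Y,\bar Y)=\E[t\sH(\hat\rho)+h\cdot\hat\rho]-\bar F_N(t,h)$, where $\hat\rho=X^\T X/N$. Since $q$ is a maximizer at both $(t,h)$ and $(0,r)$ by Lemma~\ref{l.attainable},
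\begin{align*}
\frac{I(X;Y,\bar Y)-I(X;\tilde Y)}{N}=t\,\E\big[\sH(\hat\rho)-\sH(q)-\nabla\sH(q)\cdot(\hat\rho-q)\big]+o(1).
\end{align*}
For $D=1$, $\sH(q)=q^2$, and entries in $\{-1,1\}$, the limit is $t(1-q)^2$. Hence the two full posteriors are in general not close, even though their marginals are. \qed
\end{remark}

\subsection{Other related works}

The decoupling principle was formulated by Guo and Verd\'u~\cite{GV}. For i.i.d.\ rows, the cavity method for matrix estimation was made rigorous in~\cite{LM}. The TAP equations~\cite{TAP} were proved for the Sherrington--Kirkpatrick model at high temperature in~\cite{Tal,Cha}, and their relation to the Bayes estimator in $\mathbb Z_2$-synchronization was established in~\cite{FMM,CFM}. These works use product reference measures.

For dependent priors, the limit free energy and the error for $X$ or $X^{\otimes\sfp}A$ were studied in~\cite{Aubin,LuM} for generative models with random weights, and in~\cite{Reeves,CMX,CI,RR25} under concentration assumptions. Concentration of overlaps and multi-overlaps on average over a perturbation is proved in~\cite{Barbier,Reeves,BP}. Message passing with non-separable Lipschitz denoisers~\cite{BMN,RR23} also produces an effective Gaussian channel, but its iterates describe the Bayes estimator only when the algorithm is optimal. In a different model, replica-symmetric predictions have been reported to fail for a correlated signal~\cite{DB}. We do not know of an earlier description of the posterior marginals, or a proof of the TAP equations, for general dependent priors.

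We use several existing ideas. Barbier and Macris~\cite{BM} cut the observation into weak pieces and replace them one at a time by linear channels, in order to compare free energies. Here, each linear observation is built from the piece that it replaces, which lets us compare posteriors. The Gaussian conditioning in Section~\ref{s.TAP} is in the spirit of Bolthausen's construction~\cite{Bolt}. Lemma~\ref{l.side} is related to the pinning lemma and its Gaussian version~\cite{Mon,EAM}. The use of joint convexity and of the largest subgradient in Section~\ref{s.char} comes from~\cite{CMX}.

\section{Side information and concentration of overlap}\label{s.overlap}

We will need to append a feature to the signal. Hence, in this section and the next, we replace (H1) by the weaker condition that $X\in\R^{n\times D}$ for an arbitrary $n=n(N)$, with $|X|^2\leq DN$. All definitions are otherwise unchanged, and $N$ may run along a subsequence. From now on, $\nabla$ applied to a free energy means $\nabla_h$, and $C$ denotes constants independent of $N$.

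We start with some basic facts. We have
\begin{align}\label{e.tau}
\tau(\bx)\cdot\tau(\bx')=N\sH(\bx^\T\bx'/N).
\end{align}
For $q,a\in S^D_+$, the polynomial $s\mapsto\sH(q+sa)$ has nonnegative coefficients, because Kronecker products of positive semi-definite matrices are positive semi-definite. Also, $\sH$ is invariant under transposition. Hence $\nabla\sH(q)\in S^D_+$, and for $q,q'\in S^D_+$,
\begin{align}\label{e.Hconv}
\sH(q')-\sH(q)-\nabla\sH(q)\cdot(q'-q)\geq0\qquad\text{if $q\leq q'$ or $q'\leq q$}.
\end{align}

Let $Q=X^\T\bx/N$ and $R=\bx^\T\bx'/N$, where $\bx,\bx'$ are independent samples from $\la\cdot\ra$. By \cite[(2.1), (2.2), and Lemmas~2.1--2.3]{CMX} and the Nishimori identity, for every prior, $\bar F_N$ is $C^1$ and jointly convex on $\R_+\times S^D_+$, the map $\nabla\bar F_N(t,\cdot)$ is nondecreasing, and
\begin{align}\label{e.der}
\partial_t\bar F_N=\E\la\sH(Q)\ra,\qquad\nabla\bar F_N=N^{-1}\E[m^\T m].
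\end{align}
These facts are stated there for $n=N$. The general case follows by multiplying $X$ by $\sqrt{n/N}$ and $(t,h)$ by $N/n$.

Set $G_N=\E[F_N\mid X]$. Gaussian integration by parts gives $\partial_tG_N=\E[\la2\sH(Q)-\sH(R)\ra\mid X]$ and $a\cdot\nabla G_N=\E[\la a\cdot(2Q-R)\ra\mid X]$ in the interior of the domain. Together with the Gaussian Poincar\'e inequality, this shows that, for every value of $X$,
\begin{align}\label{e.G}
G_N(0,0)=0,\qquad\|G_N\|_{\mathrm{Lip}}\leq C,\qquad\E\big[(F_N-G_N)^2(t,h)\mid X\big]\leq\frac{C(t+|h|)}{N}.
\end{align}
Consequently, if $F_N$ converges pointwise in probability to a deterministic function $g$, then $F_N(t_N,h_N)\to g(t,h)$ in $L^1$ whenever $(t_N,h_N)\to(t,h)$.

Finally, parameters are additive. Given two sets of observations of $X$ with parameters $(t,h)$ and $(t',h')$ and independent noises, the sum of their Hamiltonians has the same joint law with $X$ as $H_N(t+t',h+h',\cdot)$.

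\begin{proposition}[Stability and concentration]\label{p.overlap}
Assume that $F_N$ converges pointwise in probability to a deterministic function $g$. Let $t\in\R_+$, let $g(t,\cdot)$ be differentiable at $h\in S^D_{++}$ with gradient $q$, and let $(t_N,h_N)\to(t,h)$. Let $\cF$ be generated by the observations with parameter $(t_N,h_N)$, and let $m=\E[X\mid\cF]$.
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{i.a} If $\cG\supseteq\cF$ and $I(X;\cG\mid\cF)=o(N)$, then $\E|\E[X\mid\cG]-m|^2=o(N)$.
\item\label{i.b} If $u\in\R^{n\times D}$ is conditionally independent of $X$ given $\cF$ and $\E|u|^2=O(N)$, then $\E|u^\T(X-m)|=o(N)$.
\item\label{i.c} The matrices $m^\T m/N$, $X^\T m/N$, and $Q$ converge to $q$ in probability.
\end{enumerate}
\end{proposition}

The concentration of $Q$ is~\cite[Proposition~4.1]{CI} under stronger assumptions. Our proof is based on the next lemma.

\begin{lemma}\label{l.side}
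For every bounded function $\Phi$ of $X$, all $\sigma$-fields $\cF\subseteq\cG$, and $\lambda>0$,
\begin{align*}
\mmse(\Phi\mid\cG)\geq\mmse(\Phi\mid\cF,U_\lambda)-\frac{I(X;\cG\mid\cF)}{\lambda N}.
\end{align*}
\end{lemma}

\begin{proof}
The I-MMSE identity~\cite{GSV} states that $I(X;U_\lambda\mid\cF)=N\int_0^\lambda\mmse(\Phi\mid\cF,U_s)\,\dd s$, and the integrand is nonincreasing. The same holds for $\cG$. By the chain rule,
\begin{align*}
\lambda N\mmse(\Phi\mid\cF,U_\lambda)\leq I(X;U_\lambda\mid\cF)&\leq I(X;\cG\mid\cF)+I(X;U_\lambda\mid\cG)\\
&\leq I(X;\cG\mid\cF)+\lambda N\mmse(\Phi\mid\cG).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.overlap}]
The convex functions $\bar F_N(t_N,\cdot)$ converge to $g(t,\cdot)$. By \cite[Theorem~24.5]{Rock}, we have $\nabla\bar F_N(t_N,h_N')\to q$ whenever $h_N'\to h$.

For~\ref{i.a}, choose $\lambda_N\downarrow0$ with $I(X;\cG\mid\cF)=o(\lambda_NN)$. Lemma~\ref{l.side} with $\Phi=X$, additivity, and~\eqref{e.der} give
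\begin{align*}
N^{-1}\E|\E[X\mid\cG]-m|^2&=\mmse(X\mid\cF)-\mmse(X\mid\cG)\\
&\leq\tr\big(\nabla\bar F_N(t_N,h_N+\lambda_N\Id)-\nabla\bar F_N(t_N,h_N)\big)+o(1)=o(1).
\end{align*}

For~\ref{i.b}, let $\epsilon\in\{-1,1\}$ be the sign of the $(i,j)$ entry of $u^\T(X-m)$, and let $\cG$ be generated by $\cF$, $u$, and $\epsilon$. Then $I(X;\cG\mid\cF)\leq\log2$. By~\ref{i.a} and the Cauchy--Schwarz inequality,
\begin{align*}
\E\big|(u^\T(X-m))_{ij}\big|=\E\Big[\epsilon\,\big(u^\T(\E[X\mid\cG]-m)\big)_{ij}\Big]=o(N).
\end{align*}

For~\ref{i.c}, fix $a\in S^D_+$ and $s>0$. Let $H'$ be the Hamiltonian of an additional observation with parameter $(0,sa)$, and set $\Delta=N^{-1}\log\la e^{H'(\bx)}\ra$. By additivity, $\Delta\to g(t,h+sa)-g(t,h)$ in $L^1$. On the other hand, $\E[\Delta\mid\cF]$ is the averaged free energy at $(0,sa)$ for the prior $\la\cdot\ra$. Convexity and~\eqref{e.der} for this prior give $\E[\Delta\mid\cF]\geq sa\cdot m^\T m/N$. Hence
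\begin{align*}
\limsup_{N\to\infty}\E\big(a\cdot(m^\T m/N-q)\big)_+\leq\frac{g(t,h+sa)-g(t,h)}{s}-a\cdot q,
\end{align*}
which vanishes as $s\to0$. Since $\E[m^\T m/N]\to q$ and $S^D_+$ spans $S^D$, we get $m^\T m/N\to q$ in $L^1$. Part~\ref{i.b} with $u=m$ gives $X^\T m/N\to q$. Since $(\bx,m)$ and $(X,m)$ have the same law, also $\bx^\T m/N\to q$. Part~\ref{i.b} with $u=\bx$ then gives $Q\to q$.
\end{proof}

\section{Minimal mean-square errors along characteristics}\label{s.char}

\begin{proposition}[Characteristics]\label{p.char}
Assume {\rm(HL)}. For every $(t,h)\in\R_+\times S^D_+$, $F_N(t,h)$ converges to $f(t,h)$ in probability, and~\eqref{e.hopf} has a largest maximizer $q$. If $h\in S^D_{++}$ and $f(t,\cdot)$ is differentiable at $h$, then for every $s\in[0,t]$, the function $f(s,\cdot)$ is differentiable at $h+(t-s)\nabla\sH(q)$ with gradient $q$.
\end{proposition}

\begin{proposition}[Errors for arbitrary features]\label{p.features}
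Assume {\rm(HL)}. Then~\eqref{e.features} holds for every $(t,h)\in\R_+\times S^D_+$ and every feature $\Phi$.
\end{proposition}

To prove the second proposition, we treat $\Phi$ as an additional column of the signal. We have no control on the smoothness or the concentration of the resulting free energy. Hence we cannot quote the Hopf formula from~\cite{CMX}, and we first derive the version that we need.

We call a deterministic function $g$ on $\R_+\times S^D_+$ \emph{attainable} if it is the pointwise limit in probability of $F_N$ for some sequence of priors. Such a function is convex and Lipschitz. Let $\cD_t\subseteq S^D_{++}$ be the dense set of interior differentiable points of $g(t,\cdot)$. Let $\Gamma(t,h)\subseteq S^D_+$ be the set of limit points of $\nabla g(t,h')$ as $h'\to h$ in $\cD_t$. Each $q\in\Gamma(t,h)$ is a subgradient, meaning that $g(t,h')\geq g(t,h)+q\cdot(h'-h)$ for all $h'\in S^D_+$. The next lemma is a variant of~\cite[Proposition~3.9]{CMX}.

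\begin{lemma}\label{l.subgrad}
Let $g$ be attainable and $(t,h)\in\R_+\times S^D_+$. As $h'\to h$ in $\cD_t\cap(h+S^D_{++})$, the gradient $\nabla g(t,h')$ has a limit $\nabla^+g(t,h)$. It is the largest subgradient of $g(t,\cdot)$ at $h$, and
\begin{align}\label{e.dir}
\lim_{s\downarrow0}\frac{g(t,h+sa)-g(t,h)}{s}=a\cdot\nabla^+g(t,h),\qquad\forall a\in S^D_+.
\end{align}
\end{lemma}

\begin{proof}
Let $a\in S^D_+$ and $h'\in\cD_t\cap(h+S^D_{++})$. For small $s>0$, we have $h+sa\leq h'$. The monotonicity of the gradient then gives
\begin{align*}
\bar F_N(t,h+sa)-\bar F_N(t,h)\leq sa\cdot\nabla\bar F_N(t,h').
\end{align*}
Sending $N\to\infty$, we see that the left-hand side of~\eqref{e.dir} is at most $a\cdot\nabla g(t,h')$. It is thus at most $a\cdot q$ for any limit point $q$ of these gradients. It is also at least $a\cdot q'$ for every subgradient $q'$, including $q'=q$. This identifies $q$ and proves all the claims.
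\end{proof}

\begin{lemma}\label{l.attainable}
Let $g$ be attainable and $(t,h)\in\R_+\times S^D_+$. Set $q=\nabla^+g(t,h)$ and $h_s=h+(t-s)\nabla\sH(q)$.
\begin{enumerate}[label={\rm(\alph*)}]
\item The value $g(t,h)$ is given by~\eqref{e.hopf} with $\psi=g(0,\cdot)$, and $q$ is the largest maximizer.
\item We have $\nabla^+g(0,h_0)=q$.
\item If $h\in\cD_t$, then $h_s\in\cD_s$ and $\nabla g(s,h_s)=q$ for every $s\in[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\in S^D_+$, write $\ell_b(t,h)=b\cdot h-\psi^*(b)+t\sH(b)$.

Step~1. We show that, for all $(t,h)$, $(t',h')$, and $b\in\Gamma(t,h)$,
\begin{align}\label{e.tangent}
g(t',h')\geq g(t,h)+(t'-t)\sH(b)+b\cdot(h'-h).
\end{align}
If $h\in\cD_t$, then Proposition~\ref{p.overlap} and~\eqref{e.der} give $(\partial_t,\nabla)\bar F_N(t,h)\to(\sH(b),b)$. Thus~\eqref{e.tangent} follows from the joint convexity of $\bar F_N$. The general case follows by continuity. Taking $t'=0$ and optimizing over $h'$, we get
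\begin{align}\label{e.upper}
g(t,h)\leq\ell_b(t,h),\qquad\forall b\in\Gamma(t,h).
\end{align}

Step~2. We prove (a) and (b). On $S^D_+$, the function $\psi^*$ is convex, lower semi-continuous, zero at the origin, and infinite outside a bounded set. Hence $b\mapsto\ell_b(t,h)$ has a maximizer. Let $b$ be any maximizer, and set $r=h+t\nabla\sH(b)\in S^D_+$ and $b_+=\nabla^+g(0,r)$. Compare $b$ with $b+\eps(b_+-b)$, use the convexity of $\psi^*$, and send $\eps\downarrow0$. This gives
\begin{align*}
b\cdot r-\psi^*(b)\geq b_+\cdot r-\psi^*(b_+)=\psi(r).
\end{align*}
So $b$ is a subgradient of $\psi$ at $r$, and $b\leq b_+$. For every subgradient $b'\in S^D_+$ of $\psi$ at $r$ that is comparable with $b$, \eqref{e.Hconv} yields
\begin{align}\label{e.compare}
\ell_{b'}(t,h)-\ell_b(t,h)=t\big(\sH(b')-\sH(b)-\nabla\sH(b)\cdot(b'-b)\big)\geq0.
\end{align}
In particular, $b_+$ is a maximizer. By~\eqref{e.tangent} at the base point $(0,r)$, we have $g\geq\ell_{b_+}$. Together with~\eqref{e.upper}, this proves the Hopf formula and shows that every element of $\Gamma(t,h)$ is a maximizer. Every maximizer is a subgradient of $g(t,\cdot)$ at $h$, so $q$ is the largest one. Choosing $b=q$ above, we get $b_+=q$, which is (b).

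Step~3. Suppose that $h\in\cD_t$, so that $q$ is the only maximizer at $(t,h)$. Let $s\in[0,t)$ and $b'\in\Gamma(s,h_s)$. If $s=0$, then $b'\leq q$ by (b), and~\eqref{e.compare} shows that $b'$ is a maximizer at $(t,h)$. If $s>0$, consider the affine function $s'\mapsto(\ell_q-\ell_{b'})(s',h_{s'})$. It is nonnegative at $0$ and $t$, where $q$ is a maximizer, and nonpositive at $s$. It therefore vanishes, and $b'$ is again a maximizer at $(t,h)$. Hence $\Gamma(s,h_s)=\{q\}$. Since $h_s\in S^D_{++}$, this implies (c) by~\cite[Theorems~25.1 and~25.6]{Rock}.
\end{proof}

By~\eqref{e.G}, the random functions $G_N$ take values in a fixed set that is compact and metrizable for local uniform convergence. Hence, for any priors, they converge in law along a subsequence.

\begin{lemma}\label{l.support}
If $G_N$ converges in law, then every $g$ in the support of the limit law is attainable.
\end{lemma}

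\begin{proof}
For each $\eps>0$, we have $\liminf_N\PP(\mathrm{dist}(G_N,g)<\eps)>0$. Hence there is $\eps_N\to0$ such that the event $\mathrm{dist}(G_N,g)<\eps_N$ has probability at least $1/N$. This event depends only on $X$. Let $P_N'$ be the law of $X$ conditioned on it.

Fix $(t,h)$, and let $\cZ,\cZ'$ be the partition functions for $P_N,P_N'$. They are the densities of $(Y,\bar Y)$ with respect to the standard Gaussian measure under the two priors. Now sample $X$ from $P_N'$. Then $\cZ/\cZ'\geq1/N$ and $\E[\cZ/\cZ']=1$, so $N^{-1}\log(\cZ/\cZ')\to0$ in probability. By~\eqref{e.G}, $N^{-1}\log\cZ\to g(t,h)$ in probability. The same is then true of $N^{-1}\log\cZ'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.char}]
By (HL) and~\eqref{e.G}, every subsequential limit in law of $G_N$ equals $\psi$ at $t=0$. By Lemmas~\ref{l.support} and~\ref{l.attainable}, it equals $f$ almost surely. Hence $F_N\to f$ in probability. The remaining claims follow from Lemma~\ref{l.attainable} with $g=f$.
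\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.features}]
View $\Phi$ as a column vector, and consider the block-diagonal signal $\hat X=X\oplus\Phi$. It has $D+1$ columns and satisfies $|\hat X|^2\leq(D+1)N$. Extend $A$ by zeros, so that the new nonlinearity $\hat\sH$ is $\sH$ applied to the upper-left $D\times D$ block. The observations of $\hat X$ with parameter $(t,h\oplus\lambda)$ consist of $Y$, $\bar Y$, $U_\lambda$, and pure noise. Denote by $\hat F_N$ and $\hat G_N$ the associated functions. By~\eqref{e.der},
\begin{align}\label{e.dlambda}
\partial_\lambda\,\E\hat F_N(t,h\oplus\lambda)=N^{-1}\E|\Phi|^2-\mmse(\Phi\mid Y,\bar Y,U_\lambda).
\end{align}

First assume that $N^{-1}\E|\Phi|^2$ has a limit $\alpha$ and that $\hat G_N$ converges in law to a random function $g$. The convex functions $\lambda\mapsto\E\hat F_N(t,h\oplus\lambda)$ converge to $\lambda\mapsto\E g(t,h\oplus\lambda)$. Thus~\eqref{e.dlambda}, Lemma~\ref{l.support}, \eqref{e.dir}, and dominated convergence give
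\begin{align}\label{e.mmse+}
\mmse^+(\Phi;t,h)=\alpha-\E\big[\nabla^+g(t,h\oplus0)_{D+1,D+1}\big],
\end{align}
and likewise at $(0,r)$. By Proposition~\ref{p.char}, almost surely $g(t,h'\oplus0)=f(t,h')$ for all $h'\in S^D_+$. Using~\eqref{e.dir} in the directions $a\oplus0$, we see that the upper-left block of $\hat q=\nabla^+g(t,h\oplus0)$ is $\nabla^+f(t,h)=q$. Hence
\begin{align*}
h\oplus0+t\nabla\hat\sH(\hat q)=r\oplus0.
\end{align*}
Lemma~\ref{l.attainable}(b) gives $\nabla^+g(0,r\oplus0)=\hat q$ almost surely, and~\eqref{e.features} follows from~\eqref{e.mmse+}.

In general, fix $\lambda>0$ and choose a subsequence as above along which $\mmse(\Phi\mid Y,\bar Y,U_\lambda)$ tends to its upper limit. By monotonicity in $\lambda$, this upper limit is at most $\mmse^+(\Phi;t,h)$ computed along the subsequence. By the first case, it is then at most $\mmse^+(\Phi;0,r)$. Sending $\lambda\downarrow0$ gives one inequality in~\eqref{e.features}, and the other is obtained by exchanging the two models.
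\end{proof}

\section{Construction of the coupling}\label{s.coupling}

In the rest of the paper, we assume (H1) and (HL), and we fix $t\in\R_{++}$ and a differentiable point $h\in S^D_{++}$ of $f(t,\cdot)$. We write
\begin{align*}
q=\nabla f(t,h),\qquad v=\nabla\sH(q),\qquad r=h+tv.
\end{align*}
The matrix $v$ may be singular. Let $c$ be the Moore--Penrose inverse of $\sqrt v$. Then $cv=vc=\sqrt v$, and $e=c\sqrt v=cvc$ is the orthogonal projection onto the range of $v$.

\begin{proposition}[Coupling]\label{p.coupling}
On an extension of the probability space, there are a standard Gaussian matrix $\tilde Z$ independent of $X$ and a $\sigma$-field $\cG$ such that $Y$, $\bar Y$, and $\tilde Y=X\sqrt{2r}+\tilde Z$ are $\cG$-measurable and
\begin{align*}
I(X;\cG\mid Y,\bar Y)=o(N).
\end{align*}
Moreover, $\tilde m=\E[X\mid\tilde Y]$ satisfies $\E|m-\tilde m|^2=o(N)$.
\end{proposition}

We cut $Y$ into many weak pieces. At each step, we hold out one piece and contract it with the posterior mean given the remaining data. By the concentration of the overlap, the result is nearly a linear observation of $X$. We correct it into an exact one at a small cost in information. Each step thus moves the parameters backward along the characteristic.

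Differentiating~\eqref{e.tau}, we obtain
\begin{gather}
J_{\bx'}^*\tau(\bx)=\bx\,\nabla\sH(\bx^\T\bx'/N),\label{e.Jtau}\\
J_{\bx'}^*J_\bx u=u\,\nabla\sH(\bx^\T\bx'/N)+\bx\,\nabla^2\sH(\bx^\T\bx'/N)[u^\T\bx'/N].\label{e.JJ}
\end{gather}

\begin{proof}[Proof of Proposition~\ref{p.coupling}]
Let $k=\lfloor\sqrt N\rfloor$ and $\eps=t/k$.

Step~1. We fix the error level. For $1\leq j\leq k$, let $m_j$ be the posterior mean in a model with parameter
\begin{align}\label{e.param}
\big(t-j\eps,\ h+(j-1)\eps v\big).
\end{align}
Let $\Pi_j$ be the orthogonal projection of $\R^N$ onto the orthogonal complement of the columns of $m_j$. Define $\delta=\delta_N>0$ by
\begin{align}\label{e.delta}
\delta^4=\frac1N+\max_{1\leq j\leq k}\E\bigg[\Big|\frac{m_j^\T m_j}{N}-q\Big|^2+\Big|\frac{X^\T m_j}{N}-q\Big|^2+\frac{|(\Id-\Pi_j)(X-m_j)|^2}{N}\bigg].
\end{align}
This number depends only on the laws of the pairs $(X,m_j)$.

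We claim that $\delta\to0$. For any choice of $j=j_N$, the parameters~\eqref{e.param} converge along a subsequence to a point of the characteristic. By Proposition~\ref{p.char}, we can apply Proposition~\ref{p.overlap} there. Its Part~\ref{i.c} handles the first two terms in the expectation. For the third, use Part~\ref{i.b}, where the nonzero columns of $u/\sqrt N$ form an orthonormal basis of the column space of $m_j$. All three terms are bounded, so the claim follows. We take $N$ large enough that $\delta<1$.

Step~2. We construct the observations. Enlarge the space so that $W=k^{-1/2}\sum_{j=1}^kW^j$, where $X,Z,W^1,\dots,W^k,\xi^1,\dots,\xi^k$ are independent, and $W^j$ and $\xi^j\in\R^{N\times D}$ are standard Gaussian. Set $Y^j=\sqrt{2\eps}\,\tau(X)+W^j$, so that $Y=k^{-1/2}\sum_jY^j$. We define $Z^j$ and $V^j=X\sqrt{2\eps v}+Z^j$ inductively, in such a way that
\begin{align}\label{e.list}
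X,\ Z,\ Z^1,\dots,Z^j,\ W^{j+1},\dots,W^k,\ \xi^{j+1},\dots,\xi^k
\end{align}
are independent and, except for $X$, standard Gaussian. Let $\cA_j$ be the $\sigma$-field that they generate.

Assume that this is done up to $j-1$. By additivity, we can realize $m_j$ as
\begin{align*}
m_j=\E\big[X\mid\bar Y,V^1,\dots,V^{j-1},Y^{j+1},\dots,Y^k\big].
\end{align*}
Set $v_j=\nabla\sH(m_j^\T m_j/N)$. Let $\theta_j=1-\delta$ if $cv_jc\leq(1+\delta)\Id$, and $\theta_j=0$ otherwise. Since $cvc\leq\Id$, Chebyshev's inequality and~\eqref{e.delta} give $\PP(\theta_j=0)\leq C\delta^2$. Hence
\begin{align}\label{e.theta}
\E(1-\theta_j)^2\leq C\delta^2.
\end{align}
Define the linear map $B_j$ on $\R^{N\times D}$ by $B_ju=\theta_jJ_{m_j}(\Pi_juc)$. Since $\Pi_jm_j=0$, \eqref{e.JJ} yields
\begin{align}\label{e.JB}
J_{m_j}^*B_ju=\theta_j\Pi_jucv_j,\qquad B_j^*B_ju=\theta_j^2\,\Pi_jucv_jc.
\end{align}
In particular, $B_j^*B_j\leq(1-\delta)\Id$. We set
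\begin{align*}
Z^j=B_j^*W^j+(\Id-B_j^*B_j)^{\frac12}\xi^j.
\end{align*}
Condition on the variables in~\eqref{e.list} other than $Z^j$. Then $B_j$ is fixed, and $(W^j,\xi^j)$ is standard Gaussian by the induction hypothesis. Hence $Z^j$ is conditionally standard Gaussian, which completes the induction. We also see that $\cA_j\subseteq\cA_{j-1}$, that $Z^j$ is independent of $m_j$, and that
\begin{align}\label{e.cond}
\text{given $\cA_j$,}\quad W^j-B_jZ^j\ \text{ is centered Gaussian with covariance }\Id-B_jB_j^*.
\end{align}

Finally, set $\bar Z=k^{-1/2}\sum_jZ^j$ and $V=k^{-1/2}\sum_jV^j=X\sqrt{2tv}+\bar Z$. Define $\tilde Y$ by
\begin{align}\label{e.tildeY}
\tilde Y\sqrt{2r}=\bar Y\sqrt{2h}+V\sqrt{2tv}=2Xr+Z\sqrt{2h}+\bar Z\sqrt{2tv}.
\end{align}
By~\eqref{e.list} with $j=k$, the matrix $\tilde Z=\tilde Y-X\sqrt{2r}$ is standard Gaussian and independent of $X$.

Step~3. We bound the information. Let $\cG_j$ be generated by $\bar Y,Y^1,\dots,Y^k,V^1,\dots,V^j$, and set $\cG=\cG_k$. Both $m_j$ and $B_j$ are $\cG_{j-1}$-measurable, and $\xi^j$ is independent of $(X,\cG_{j-1})$. Given $\cG_{j-1}$, observing $V^j$ is the same as observing
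\begin{align*}
V^j-B_j^*Y^j-m_j\sqrt{2\eps v}=\sqrt{2\eps}\,E_j+(\Id-B_j^*B_j)^{\frac12}\xi^j,
\end{align*}
where $E_j=(X-m_j)\sqrt v-B_j^*\tau(X)$. By~\eqref{e.Jtau},
\begin{align*}
E_j=(\Id-\Pi_j)(X-m_j)\sqrt v+\Pi_jX\big(v-\theta_j\nabla\sH(X^\T m_j/N)\big)c.
\end{align*}
Thus $\E|E_j|^2\leq C\delta^2N$ by~\eqref{e.delta} and~\eqref{e.theta}. The noise covariance $\Id-B_j^*B_j$ is at least $\delta\,\Id$, and a vector observed in standard Gaussian noise transmits information at most half of its second moment. Therefore,
\begin{align*}
I(X;V^j\mid\cG_{j-1})\leq\eps\delta^{-1}\E|E_j|^2\leq C\eps\delta N.
\end{align*}
The law of $X$ given $\cG_0$ equals its law given $(Y,\bar Y)$. Summing over $j$, we get $I(X;\cG\mid Y,\bar Y)\leq Ct\delta N=o(N)$.

Step~4. We compare the means. Let $\hat m=\E[X\mid\cG]$. Proposition~\ref{p.overlap}\ref{i.a} gives $\E|\hat m-m|^2=o(N)$, and so $N^{-1}\E|\hat m|^2\to\tr q$. Each of $\tilde m,m_1,\dots,m_k$ is a conditional expectation of $\hat m$. Their second moments are $N\tr q+o(N)$, uniformly in $j$, by~\eqref{e.delta} and Proposition~\ref{p.overlap} at $(0,r)$. By the Pythagorean theorem, they are all close to $\hat m$, and hence
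\begin{align}\label{e.means}
\E|m-\tilde m|^2+\max_{1\leq j\leq k}\E|m_j-\tilde m|^2=o(N).
\end{align}
This completes the proof.
\end{proof}

\section{Comparison of marginals}

\begin{proposition}[Decoupling]\label{p.marginals}
The coupling in Proposition~\ref{p.coupling} satisfies Part~\eqref{i.2} of Theorem~\ref{t}.
\end{proposition}

Fix $d$, $K$, and $\pi_N$ as in the theorem, and a continuous function $\varphi:[-1,1]^{d\times D}\to[-1,1]$. We consider the feature
\begin{align}\label{e.local}
\Phi=\Big(\sqrt{N\pi_N(\bi)}\,\varphi(X_\bi)\Big)_{\bi\in\{1,\dots,N\}^d}.
\end{align}
For this feature, the side information in the definition of $\mmse^+$ has no effect.

\begin{lemma}\label{l.local}
Let $\cF$ be generated either by $(Y,\bar Y)$ or by $\tilde Y$. For every $\lambda_N\to0$,
\begin{align*}
\lim_{N\to\infty}\big(\mmse(\Phi\mid\cF)-\mmse(\Phi\mid\cF,U_{\lambda_N})\big)=0.
\end{align*}
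\end{lemma}

\begin{proof}
We treat $(Y,\bar Y)$. The other case is identical, since $r\in S^D_{++}$ is a differentiable point of $f(0,\cdot)$. Let $\cF'$ be generated by $\cF$ and $U_{\lambda_N}$. For $\beta\in\R^{d\times D}$, set
\begin{align*}
\Lambda_\bi(\beta)=\log\E[e^{\beta\cdot X_\bi}\mid\cF']-\log\E[e^{\beta\cdot X_\bi}\mid\cF].
\end{align*}
Since $I(X;\cF'\mid\cF)\leq\lambda_NN$, Proposition~\ref{p.overlap}\ref{i.a} gives
\begin{align}\label{e.grad0}
\sum_\bi\pi_N(\bi)\,\E|\nabla\Lambda_\bi(0)|^2\leq\frac{dK}{N}\,\E\big|\E[X\mid\cF']-m\big|^2\to0.
\end{align}
For each $l\leq d$, add $\beta_l(2h)^{-1/2}$ to row $i_l$ of $Z$, where $\beta_l$ is row $l$ of $\beta$. This shift tilts both posteriors by $e^{\beta\cdot\bx_\bi}$, and so it turns $\nabla\Lambda_\bi(0)$ into $\nabla\Lambda_\bi(\beta)$. The Gaussian change of measure and the Cauchy--Schwarz inequality yield
\begin{align*}
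\E|\nabla\Lambda_\bi(\beta)|\leq e^{C|\beta|^2}\big(\E|\nabla\Lambda_\bi(0)|^2\big)^{\frac12}.
\end{align*}
We integrate along the segment from $0$ to $\beta$ and use $\Lambda_\bi(0)=0$ and~\eqref{e.grad0}, which gives $\sum_\bi\pi_N(\bi)\E|\Lambda_\bi(\beta)|\to0$. Since the entries of $X$ are bounded, it follows that
\begin{align*}
\sum_\bi\pi_N(\bi)\,\E\big|\E[\chi(X_\bi)\mid\cF']-\E[\chi(X_\bi)\mid\cF]\big|^2\to0
\end{align*}
for $\chi(z)=e^{\beta\cdot z}$. By the Stone--Weierstrass theorem, this extends to every continuous $\chi$. The choice $\chi=\varphi$ is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.marginals}]
The $1$-Lipschitz functions on $[-1,1]^{d\times D}$ that vanish at the origin form a compact set for the uniform norm. Hence it suffices to show that, for every $\Phi$ of the form~\eqref{e.local},
\begin{align}\label{e.goal}
N^{-1}\E\big|\E[\Phi\mid Y,\bar Y]-\E[\Phi\mid\tilde Y]\big|^2\to0.
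\end{align}
We may pass to a subsequence along which $\mmse(\Phi\mid Y,\bar Y)$ and $\mmse(\Phi\mid\tilde Y)$ converge. By Lemma~\ref{l.local} and a diagonal argument, their limits are $\mmse^+(\Phi;t,h)$ and $\mmse^+(\Phi;0,r)$, computed along this subsequence. By Proposition~\ref{p.features}, these have a common value $\alpha$.

Choose $\lambda_N\downarrow0$ such that $I(X;\cG\mid Y,\bar Y)=o(\lambda_NN)$. Lemmas~\ref{l.side} and~\ref{l.local} give $\mmse(\Phi\mid\cG)\geq\alpha-o(1)$. Both $(Y,\bar Y)$ and $\tilde Y$ are $\cG$-measurable. By the Pythagorean theorem, both conditional expectations in~\eqref{e.goal} are within $o(\sqrt N)$ of $\E[\Phi\mid\cG]$ in $L^2$. This proves~\eqref{e.goal}.
\end{proof}

\section{TAP equations}\label{s.TAP}

We keep the notation of Section~\ref{s.coupling}. For random $N\times D$ matrices, we write $a\approx b$ if $N^{-1/2}|a-b|\to0$ in probability.

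\begin{proposition}[TAP equations]\label{p.TAP}
The field $y$ in~\eqref{e.y} satisfies $y\approx\tilde Y\sqrt{2r}$, and we have $m\approx\eta_r(\tilde Y\sqrt{2r})$.
\end{proposition}

The next lemma is needed only when $v$ is singular. Recall that $e$ is the projection onto the range of $v$.

\begin{lemma}\label{l.kernel}
For every $a\in\R^{D\times D}$, we have $\sqrt q\,\nabla^2\sH(q)[(\Id-e)a]=0$.
\end{lemma}

\begin{proof}
Let $M_i$ be the Kronecker product of $\sfp$ factors, with $\Id-e$ in position $i$ and $\sqrt q$ elsewhere. It is symmetric, and $\sum_i|M_iA|^2=\nabla\sH(q)\cdot(\Id-e)=0$. Hence $A^\T M_i=0$. For $b\in\R^{D\times D}$, the number $(\sqrt q\,b)\cdot\nabla^2\sH(q)[(\Id-e)a]$ equals $\sum_{i\neq j}\tr(A^\T M_{ij}A)$. Here, $M_{ij}$ is the Kronecker product with $(\Id-e)a$ in position $i$, $\sqrt q\,b$ in position $j$, and $q$ elsewhere. Since $M_i$ is a left factor of $M_{ij}$, every term vanishes.
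\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.TAP}]
Since $\tilde m=\eta_r(\tilde Y\sqrt{2r})$, the second claim follows from~\eqref{e.means}. By~\eqref{e.Jtau} and Proposition~\ref{p.overlap}\ref{i.c}, we have $J_m^*Y\approx\sqrt{2t}\,Xv+J_m^*W$. Comparing~\eqref{e.y} with~\eqref{e.tildeY}, we see that the first claim reduces to
\begin{align}\label{e.noise}
J_m^*W\approx\bar Z\sqrt v+\sqrt{2t}\,m\,\nabla^2\sH(q)[\rho-q].
\end{align}

Step~1. We replace $m$ by $\tilde m$. Each column of $W$ is a standard Gaussian tensor of order $\sfp$. By the usual net argument, its norm as a multilinear form is at most $C\sqrt N$ with probability tending to one. On this event, multilinearity gives $|J_\bx^*W-J_{\bx'}^*W|\leq C|\bx-\bx'|$ whenever $|\bx|,|\bx'|\leq\sqrt{DN}$. By~\eqref{e.means}, we get $J_m^*W\approx J_{\tilde m}^*W$.

Step~2. We show that
\begin{align}\label{e.step2}
J_{\tilde m}^*W\approx k^{-\frac12}\sum_{j=1}^kJ_{\tilde m}^*B_jZ^j.
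\end{align}
The $\sigma$-fields $\cA_j$ decrease, and $\tilde m$ is $\cA_k$-measurable. The matrix $\Delta_j=J_{\tilde m}^*(W^j-B_jZ^j)$ is $\cA_{j-1}$-measurable, and it is centered given $\cA_j$ by~\eqref{e.cond}. Hence the $\Delta_j$ are orthogonal in $L^2$, and it suffices to show that $\max_j\E|\Delta_j|^2=o(N)$.

By multilinearity, the operator norm of $J_{\tilde m}-J_{m_j}$ is at most $CN^{-1/2}|\tilde m-m_j|$. Its domain has dimension $ND$, so its Hilbert--Schmidt norm is at most $C|\tilde m-m_j|$. Using~\eqref{e.cond}, we get
\begin{align*}
\E|\Delta_j|^2&=\E\big\|(\Id-B_jB_j^*)^{\frac12}J_{\tilde m}\big\|_\HS^2\\
&\leq C\,\E|\tilde m-m_j|^2+2\,\E\Big[\|J_{m_j}\|_\HS^2-\|J_{m_j}^*B_j\|_\HS^2\Big].
\end{align*}
The second term in~\eqref{e.JJ} is an operator of bounded norm and of rank at most $D^2$, and $\Pi_j$ has rank at least $N-D$. Thus~\eqref{e.JJ} and~\eqref{e.JB} give
\begin{align*}
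\|J_{m_j}\|_\HS^2-\|J_{m_j}^*B_j\|_\HS^2=N\big(\tr v_j-\theta_j^2|cv_j|^2\big)+O(1).
\end{align*}
Since $|cv|^2=\tr v$, the expectation of this is $o(N)$ uniformly in $j$, by~\eqref{e.delta} and~\eqref{e.theta}. Together with~\eqref{e.means}, this proves~\eqref{e.step2}.

Step~3. We evaluate the sum in~\eqref{e.step2}. Since $Z^j$ is independent of $m_j$, we have $\E|(\Id-\Pi_j)Z^j|^2\leq D^2$. Removing $\Pi_j$ from $B_j$ therefore changes the right-hand side of~\eqref{e.step2} by $O(\sqrt k)=o(\sqrt N)$ in $L^1$. With $q_j=m_j^\T\tilde m/N$, \eqref{e.JJ} gives
\begin{align}\label{e.sum}
J_{\tilde m}^*W\approx k^{-\frac12}\sum_{j=1}^k\theta_j\Big(Z^jc\,\nabla\sH(q_j)+m_j\,\nabla^2\sH(q_j)\big[c(Z^j)^\T\tilde m/N\big]\Big).
\end{align}
The standard Gaussian $N\times kD$ matrix $(Z^1,\dots,Z^k)$ has operator norm at most $2\sqrt N$ with probability tending to one. On this event, for all $a_1,\dots,a_k\in\R^{D\times D}$,
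\begin{align}\label{e.bessel}
\Big|\sum_jZ^ja_j\Big|^2\leq4N\sum_j|a_j|^2,\qquad\sum_j\big|(Z^j)^\T\tilde m/N\big|^2\leq4D.
\end{align}
Define $\kappa\geq0$ by
\begin{align*}
\kappa^2=\frac1k\sum_{j=1}^k\Big((1-\theta_j)^2+|q_j-q|^2+N^{-1}|m_j-\tilde m|^2\Big).
\end{align*}
By~\eqref{e.delta}, \eqref{e.theta}, and~\eqref{e.means}, we have $\E\kappa^2\to0$. Replacing $(\theta_j,q_j,m_j)$ by $(1,q,\tilde m)$ in~\eqref{e.sum} causes an error of norm at most $C\kappa\sqrt N$. For the first term, this follows from the first bound in~\eqref{e.bessel}. For the second, it follows from the Cauchy--Schwarz inequality and the second bound. Hence
\begin{align}\label{e.step3}
J_m^*W\approx\bar Z\sqrt v+\tilde m\,\nabla^2\sH(q)\big[c\bar Z^\T\tilde m/N\big].
\end{align}

Step~4. We identify the Onsager correction. By~\eqref{e.tildeY}, the law of $X$ given $(\bar Y,V)$ depends only on $\tilde Y$. So $V$ is conditionally independent of $X$ given $\tilde Y$. Proposition~\ref{p.overlap} at $(0,r)$ gives $V^\T(X-\tilde m)/N\to0$ and $X^\T\tilde m/N\to q$. Also, $\bar Z^\T X/N\to0$ by independence. Since $V=X\sqrt{2tv}+\bar Z$, we obtain, in probability,
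\begin{align*}
\frac{\bar Z^\T\tilde m}{N}=\frac{V^\T\tilde m}{N}-\sqrt{2tv}\,\frac{X^\T\tilde m}{N}=\sqrt{2tv}\Big(\frac{X^\T X}{N}-q\Big)+o(1).
\end{align*}
The matrix $(2h)^{-1/2}(\bar Y^\T\bar Y/N-\Id)(2h)^{-1/2}$ is a function of the data, and it approximates $X^\T X/N$ in $L^2$. Since $\rho=\E[X^\T X/N\mid Y,\bar Y]$, we deduce that $X^\T X/N-\rho\to0$ in $L^2$. Therefore,
\begin{align*}
c\bar Z^\T\tilde m/N=\sqrt{2t}\,e(\rho-q)+o(1).
\end{align*}
Finally, $\tilde m^\T\tilde m/N\to q$ and Lemma~\ref{l.kernel} give $\tilde m\,\nabla^2\sH(q)[(\Id-e)(\rho-q)]\approx0$. Inserting the last two relations into~\eqref{e.step3} and using $\tilde m\approx m$, we arrive at~\eqref{e.noise}.
\end{proof}

\end{document}
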